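# Composing exposure optimally: Worst-case reidentification risk from the marginals, up to a square root

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exposure of a database is the fraction of its users who are not $k$-anonymous. Bravo-Hermsdorff et al. (2022) gave composition rules that bound it using only the marginal distribution of each feature. These rules can be vacuous even when the marginals force most users to be safe. This paper gives a rule that is never weaker and is nearly attained on every input. From the marginals we compute, in polynomial time, a number $\Phi$ such that no consistent database exposes more than $\Phi$ users, while some consistent database exposes at least $\Phi-29\sqrt{(k-1)\Phi}$. The constant is independent of the number of users, the number of features, and their support sizes. We also show that the order of this error is best possible for any polynomial-time rule, unless $\mathrm P=\mathrm{NP}$.

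## 1. Certifying anonymity from marginals (Background)

A user is $k$-anonymous if at least $k$ rows of the database, counting their own, equal their row (Sweeney, 2002). Checking this directly requires access to the rows. In the protocol of Bravo-Hermsdorff et al. (2022), a curator instead sees one histogram per feature and must decide which features can be released together.

### 1.1 A short summary of the known composition rules

Let $Q(t)$ be the fraction of users whose row has frequency below $t$. Let $Q_j(t)$ be the same quantity for feature $j$ alone, and $V_j$ the set of values of that feature. For thresholds $t_j\in[0,1]$, any feature $j^\star$, and any $c\in(0,1)$, Bravo-Hermsdorff et al. prove

$$Q\Big(\prod_j t_j\Big)\le \sum_j Q_j(t_j)+\sum_{j\ne j^\star}t_j|V_j|, \tag{1}$$

$$Q\Big(c\prod_j t_j\Big)\le \sum_j Q_j(t_j)+c. \tag{2}$$

They also give a family of databases to argue that some slack is needed. We know of no later improvement of these rules.

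### 1.2 A short summary of tables with given marginals

The closest other work concerns tables with prescribed marginals and bounded entries. For two features, their existence is a flow problem (Gale, 1957; Ryser, 1957). For three features it is NP-complete (Brunetti et al., 2001), and a real solution need not imply an integer one (Liu, 2013). Christo & Michelen (2024) study random marginals.

In databases, Yu et al. (2005) bound the number of distinct rows from the marginals. Deeds et al. (2022) bound join sizes using the linear program over real tables with bounded entries and bounded marginals.

That linear program is our starting point. It is not enough by itself, because exposure is discontinuous: a cell stops contributing altogether once it holds $k$ users.

## 2. Why a sharper rule is needed (Motivation)

Consider $10^8$ users and $30$ binary features, each equal to $1$ for $4\%$ of the users. Take $k=10$, so that $t=10^{-7}$.

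To apply (1) or (2) we need $\prod_j t_j\ge10^{-7}$, so at most five thresholds can be $0.04$ or smaller. Each of the remaining features, at least $25$ of them, contributes $Q_j(t_j)\ge0.04$. Both rules therefore allow an exposure of $100\%$.

In fact the worst case lies between $18.0\%$ and $18.5\%$ (Section 5.4).

## 3. The overall picture (What is new)

In differential privacy, basic composition was followed by an optimal composition theorem (Kairouz et al., 2015), and then by a study of how accurately the optimum can be computed (Murtagh & Vadhan, 2016). We pursue the same two steps for exposure.

### 3.1 Main contribution

We give a composition rule with three properties.

1. *Dominance:* it is at least as strong as (1) and (2), for every choice of their parameters.
2. *Tightness:* for every family of marginals, an actual database attains it up to a square-root term.
3. *Computational optimality:* it takes polynomial time, and reducing the order of its error is NP-hard.

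The main technical step is a rounding lemma for multiway tables, whose loss does not grow with the number of features (Lemma 9).

### 3.2 Borrowed ideas

Moving mass between slices of a table is the classical argument behind the Gale–Ryser theorem. Our rounding pairs up odd cycles as in Fulkerson et al. (1965) and cuts alternating paths into short pieces as in Arora et al. (2002). It treats a few constraints as budgets, as in Grandoni et al. (2014).

The hardness proof goes through the minimum common integer partition problem, which Chen et al. (2008) proved APX-hard from three-dimensional matching. We give the reduction in full because we need polynomially bounded numbers.

## 4. Problem setting and notation

There are $n$ users, and $d$ features (columns) proposed for release. A *cell* is an element of $V=\prod_jV_j$. The curator knows the number $a_j(u)\ge1$ of users with value $u\in V_j$ in column $j$.

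For a threshold $t\le 1$, put $m=\lceil tn\rceil-1$. Thus $m<tn$, and $m=k-1$ when $t=k/n$. We assume $m\ge1$, since otherwise nobody is exposed.

A *table* is a function $y:V\to\mathbb R_{\ge0}$. Its total is $|y|$, and its $j$th marginal is $y_j(u)=\sum_{v:\,v_j=u}y(v)$. It is *capped* if $y(v)\le m$ for all $v$.

A *database* is an integer table $x$ with $x_j=a_j$ for all $j$. The number of users it exposes, and the worst case over all databases, are

$$E(x)=\sum_{v}x(v)\,\mathbf 1\{x(v)\le m\}=nQ(t),\qquad E^\star=\max_x E(x).$$

No valid rule based on the histograms can return less than $E^\star/n$.

## 5. Composition for a fixed database

### 5.1 The trimmed bound (new risk certificate)

The exposed users form a capped table, so one might bound $E^\star$ by the largest capped table that fits under the histograms. This can fail badly. Suppose one column has $s$ values of count $m+1$ each, and the other columns are constant. A capped table can hold $ms$ users, yet nobody is exposed.

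The remedy is to subtract $m$ for each value that does not fit completely, in the column that has the most such values.

**Definition 1 (Trimmed bound).** Order the values of each column by decreasing count. The *top $s$ values* are the first $s$ in this order, or all values if there are fewer.

For integers $0\le N,s\le n$, obtain $a_j^{N,s}$ from $a_j$ by removing $n-N$ users one at a time. Each removal is from a top $s$ value whose current count is largest.

The pair $(N,s)$ is *admissible* if this is possible in every column, and some capped real table has marginals $a_1^{N,s},\dots,a_d^{N,s}$. The *trimmed bound* is

$$\Phi=\max\{N-ms:\ (N,s)\text{ is admissible}\}.$$

Different ways of breaking ties only permute the entries of $a_j^{N,s}$, so they do not affect $\Phi$. The pair $(0,n)$ is always admissible.

### 5.2 Composition theorems (from marginals to the worst joint)

**Theorem 2 (Instance-wise composition rule).** *For all $n,d,m$ and all histograms,*

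$$\Phi-29\sqrt{m\Phi}\ \le\ E^\star\ \le\ \Phi .$$

*For $d=2$, the constant $29$ can be replaced by $1$. The number $\Phi$ can be computed exactly in time polynomial in $n$ and $d$.*

In terms of fractions, put $\overline Q=\Phi/n$. Every database with the given marginals has $Q(t)\le\overline Q$, and at least one has

$$Q(t)\ge\overline Q-29\sqrt{t\,\overline Q}.$$

The running time is polynomial in the number of messages the curator receives, although $V$ may be exponentially large.

The lower bound in Theorem 2 is empty when $\Phi$ is a small multiple of $m$. The next result covers that range.

**Proposition 3 (Small risks).** *If at most one column has two or more values of count greater than $m$, then $\Phi=E^\star$. Otherwise $E^\star\ge m$. Consequently, on every input,*

$$0\le\Phi-E^\star\le870\sqrt{mE^\star}.$$

An efficient rule cannot do better, apart from the constant.

**Theorem 4 (The square root is necessary).** *There is an absolute constant $c_0>0$ such that the following holds for every fixed $m\ge1$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $n$ always returns a number within $c_0\sqrt{mE^\star}$ of $E^\star$, even for $d=2$.*

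### 5.3 Relationship with the earlier rules

A curator who prefers an explicit formula can put a price on each value.

**Proposition 5 (Composition by prices).** *For any functions $f_j:V_j\to\mathbb R_{\ge0}$,*

$$\Phi\le\sum_j\sum_{u\in V_j}a_j(u)f_j(u)+m\sum_{v\in V}\Big(1-\sum_jf_j(v_j)\Big)_+ . \tag{3}$$

*Moreover, at the thresholds appearing in (1) and (2), $\Phi/n$ is at most the corresponding right-hand side.*

The earlier rules need only the prices $0$ and $1$. Fractional prices express that a user may need several uncommon values before standing out.

### 5.4 A worked example

Return to Section 2, where $m=9$. Give every $1$ the price $1/7$ and every $0$ the price $0$. Then (3) gives

$$\Phi\le\frac17\Big(1.2\cdot10^8+9\sum_{i=0}^6(7-i)\binom{30}{i}\Big)=18{,}402{,}348.$$

In the other direction, put $9$ users in each cell with at most six ones. Spread a further mass of $11{,}488{,}440$ evenly over the cells with seven ones. This table is capped, has total $18{,}402{,}348$, and has $4\cdot10^6$ ones in each column.

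That total is therefore admissible with $s=1$, so $\Phi\ge18{,}402{,}339$. Theorem 2 now places the worst-case exposure between $18.0\%$ and $18.5\%$.

## 6. Extensions

### 6.1 Estimated marginals

The right side of (3) is affine in the histograms. Fix the value sets and take prices in $[0,1]$. Replacing the marginals by estimates then changes the resulting bound on $Q(t)$ by at most the sum of the $d$ total variation errors. Price certificates can therefore be used when the curator sees only a sample.

### 6.2 Remaining questions

We have not optimized the constants. Our algorithm uses the ellipsoid method, and a fast combinatorial algorithm would be preferable. Our results also do not cover a curator who learns pairwise marginals, since the transfers used in the proofs need not preserve them.

## 7. Coda

When the trimmed bound is small, the release is safe whatever the correlations between features. When it is much larger than $k$, some database with exactly the observed histograms exposes nearly that many users. In that case a substantially better guarantee requires more information from the users.

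## A. Instance-wise composition rule (Theorem 2)

A *packing* is a capped real table $y$ whose marginals are integers and satisfy $y_j\le a_j$. A value $u\in V_j$ is *saturated* if $y_j(u)=a_j(u)$. Let $r(y)$ be the largest number of unsaturated values in any one column, and put

$$\operatorname{val}(y)=|y|-m\,r(y).$$

The proof uses four lemmas.

**Lemma 6 (Transfer).** *Let $y$ be a capped table, let $u,u'\in V_j$, and let $g$ be an integer with $0\le g\le y_j(u)-y_j(u')$. There is a capped table with the same marginals, except that $y_j(u)$ decreases by $g$ and $y_j(u')$ increases by $g$. It can be chosen integer if $y$ is integer.*

*Proof.* Let $z$ range over the joint values of the other columns. Since $\sum_z(y(u,z)-y(u',z))_+\ge g$, we can choose amounts

$$0\le\delta(z)\le(y(u,z)-y(u',z))_+$$

that sum to $g$, and that are integers if $y$ is integer. Move $\delta(z)$ from $(u,z)$ to $(u',z)$. Both new entries lie between the two old ones. ∎

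**Lemma 7 (Packings).** *$\Phi$ is the maximum of $\operatorname{val}(y)$ over all packings $y$.*

*Proof.* A table witnessing that $(N,s)$ is admissible is a packing with total $N$ and $r(y)\le s$. So the maximum is at least $\Phi$.

Conversely, take a packing $y$, and put $N=|y|$ and $s=r(y)$. We show that $(N,s)$ is admissible. This is immediate if $N=n$. Otherwise we adjust each column $j$ in turn, using Lemma 6.

Suppose a value $u'$ outside the top $s$ is unsaturated. Then some top $s$ value $u$ is saturated. Transfer $a_j(u')-y_j(u')$ from $u$ to $u'$, which is allowed because $y_j(u)=a_j(u)\ge a_j(u')$. This saturates $u'$ and does not increase the number of unsaturated values. Repeat until every value outside the top $s$ is saturated.

Next, while there are top $s$ values $u,u'$ with $u'$ unsaturated and $y_j(u)\ge y_j(u')+2$, transfer one unit from $u$ to $u'$. This terminates because $\sum_uy_j(u)^2$ decreases.

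Let $\lambda$ be the smallest marginal of an unsaturated value at the end. On the top $s$ values,

$$\min(a_j,\lambda)\le y_j\le\min(a_j,\lambda+1).$$

On these values, trimming passes through $\min(a_j,\lambda+1)$ and then lowers the entries equal to $\lambda+1$ one at a time. Hence $y_j=a_j^{N,s}$ for a suitable way of breaking ties. ∎

We will use the *northwest corner rule*. Suppose $d$ nonnegative integer histograms have the same positive total and have $r_1,\dots,r_d$ nonzero entries. Then they are the marginals of an integer table with at most $1+\sum_j(r_j-1)$ nonzero cells. To build it, repeatedly choose a remaining value in each column and fill that cell until one of them is exhausted. Each step exhausts a value, and the last step exhausts $d$ values.

**Lemma 8 (Completion).** *Every integer packing $y$ satisfies $E^\star\ge\operatorname{val}(y)-\sqrt{m\Phi}$.*

*Proof.* Adding a unit to a packing increases its value, so we may assume that no unit can be added. If $|y|=n$, then $y$ is a database in which everyone is exposed.

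Otherwise, each column $j$ has a nonempty set $Z_j$ of unsaturated values, and $y=m$ on all of $\prod_jZ_j$. Put $r_j=|Z_j|$, order the columns so that $r_1=r(y)$, and let

$$X=\sum_{j\ge2}(r_j-1),\qquad Y=\sum_{2\le i<j}(r_i-1)(r_j-1).$$

The northwest corner rule gives an integer table $z$ with marginals $a_j-y_j$ and at most $r_1+X$ nonzero cells. In the database $y+z$, all users outside those cells are exposed. Therefore

$$E^\star\ge|y|-m(r_1+X)=\operatorname{val}(y)-mX.$$

If $r_1=1$, then $X=0$. If $r_1\ge2$, then

$$X^2=\sum_{j\ge2}(r_j-1)^2+2Y\le r_1(X+Y)\le r_1\Big(\prod_{j\ge2}r_j-1\Big)\le\frac{\operatorname{val}(y)}m\le\frac\Phi m.$$

Here we used $|y|\ge m\prod_jr_j$ and Lemma 7. ∎

**Lemma 9 (Rounding).** *Let $y$ be a capped table with integer marginals $b_j$ and total $N$. Suppose some column has $s$ values with $b_j(u)\ge m$, and that $R:=N/m-s\ge49$. Then there is a capped integer table $y'$ with $y'_j\le b_j$ for all $j$ and $|y'|\ge N-14\sqrt R$.*

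Lemma 9 is proved in Appendix B.

*Proof of Theorem 2.*

**Upper bound.** Let $x$ be a database in which $h$ cells have count greater than $m$, and put $y=\min(x,m)$. Every unsaturated value of $y$ occurs in one of those $h$ cells, so $r(y)\le h$. By Lemma 7,

$$E(x)=|y|-mh\le\operatorname{val}(y)\le\Phi.$$

In particular, $\Phi\ge0$.

**Lower bound.** Take a packing $y$ with $\operatorname{val}(y)=\Phi$, and put $N=|y|$ and $s=r(y)$.

If $d=2$, integrality of network flows gives a capped integer table with the same marginals. Lemma 8 then gives the bound with constant $1$.

For general $d$ we may assume $\Phi\ge49m$, since otherwise the claimed lower bound is not positive.

We claim that every unsaturated value $u\in V_j$ has $y_j(u)\ge m$. If not, then $y_j(u)\le m-1$. As $N<n$, every column has an unsaturated value, so some cell through $u$ consists entirely of unsaturated values. Its entry is at most $m-1$. Adding one unit there increases the value of the packing, a contradiction.

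Lemma 9 therefore applies with $R=\Phi/m$. It gives an integer packing $y'$ with $y'_j\le y_j$ and

$$\Delta:=N-|y'|\le14\sqrt{\Phi/m}.$$

At most $\Delta$ marginal entries decrease in each column, so $r(y')\le s+\Delta$. Hence

$$\operatorname{val}(y')\ge\Phi-(m+1)\Delta\ge\Phi-28\sqrt{m\Phi}.$$

Lemma 8 completes the lower bound.

**Computation.** It suffices to test each of the $(n+1)^2$ pairs $(N,s)$. Reject the pair if $N>m|V|$ or if trimming is impossible.

Otherwise, let $\mathcal P_N$ be the set of marginal vectors of capped real tables with total $N$. It is a polytope in dimension at most $nd$, whose vertices have integer coordinates between $0$ and $n$. We must decide whether it contains the trimmed histograms.

A linear function on $\mathcal P_N$ has the form $\sum_vy(v)\sum_jf_j(v_j)$. It is minimized by greedily filling the $\lceil N/m\rceil\le n$ cells with the smallest sums $\sum_jf_j(v_j)$. These cells are found in polynomial time by adding one column at a time and keeping only the $n$ cheapest partial cells.

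For rational polytopes whose vertices have polynomial encoding length, polynomial-time linear optimization implies polynomial-time separation (Grötschel et al., 1988, Theorem 6.4.9). In particular, membership in $\mathcal P_N$ can be decided in polynomial time. ∎

## B. Rounding with any number of features (Lemma 9)

The idea is to make the rounding a matching problem in a graph, with a few extra constraints. Dual prices show that many extra constraints would force many full cells.

*Proof.*

**Step 1: A linear program with positive prices.** In each column choose a value $o_j$ maximizing $b_j$. A *token* is a pair $\tau=(j,u)$ with $u\ne o_j$. Its capacity is $b(\tau)=b_j(u)$. Identify each cell with its set $S$ of tokens. The cells are then exactly the sets having at most one token per column.

Consider the polytope

$$0\le w(S)\le m,\qquad \sigma(\tau)\ge0,\qquad \sum_{S\ni\tau}w(S)+\sigma(\tau)=b(\tau). \tag{4}$$

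The table $y$ gives a feasible point. Choose a vertex $(w,\sigma)$ maximizing $\sum_S(1-\eta|S|)\,w(S)$. Here $\eta\in(0,1)$ is so small that this vertex also maximizes $|w|$, which is possible because there are finitely many vertices. Put $L=|w|\ge N$, and call a cell $S$ *full* if $w(S)=m$.

The optimal dual variables of the token constraints are nonnegative. Adding $\eta$ to them gives prices $\pi(\tau)>0$. Writing $\pi(S)=\sum_{\tau\in S}\pi(\tau)$, complementary slackness gives

$$\pi(S)<1\ \Rightarrow\ w(S)=m,\qquad\qquad \pi(S)>1\ \Rightarrow\ w(S)=0. \tag{5}$$

The empty cell is full. So is $\{\tau\}$ whenever $b(\tau)\ge m$. Otherwise we could improve the objective by moving mass to $\{\tau\}$, either from $\sigma(\tau)$ or from a larger cell containing $\tau$.

Thus at least $s$ cells with at most one token are full. If $P$ is the number of full cells with exactly two tokens, then

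$$P\le L/m-s. \tag{6}$$

**Step 2: Budget tokens.** Call a token *low* if its price is at most $1/2$, and let $H$ be the number of low tokens. Choose a column $j^\star$ containing the most low tokens, say $h$ of them.

A *budget token* is a token outside column $j^\star$ with price strictly below $1/2$. Let $K\le H$ be their number. All other tokens are *ordinary*.

By (5), a budget token forms a full cell with every low token from another column. It has $h$ such partners in column $j^\star$ and at least $H-2h$ elsewhere. Pairs of the first kind are counted once, and pairs of the second kind at most twice. Hence

$$P\ge Kh+\tfrac12K(H-2h)=\tfrac12KH,\qquad\text{and so}\qquad K\le\sqrt{2P}. \tag{7}$$

Call an ordinary token *left* if its price is below $1/2$, and *right* otherwise. All left tokens lie in column $j^\star$, so a cell contains at most one.

If a cell of price $1$ contains two right tokens, both have price $1/2$. As all prices are positive, the cell contains nothing else. Call such a cell a *twin*.

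It follows that a cell of price $1$ has at most two ordinary tokens. If it has two, then either it is a twin or it has one left and one right token.

**Step 3: Reduction to paths and cycles.** Let $\mathcal F$ be the set of variables in (4), including slacks, whose values are not integers. A variable *touches* the tokens in whose equations it appears. We use three facts.

- Every cell in $\mathcal F$ has price $1$, by (5).
- A token touched by $\mathcal F$ is touched at least twice, since its capacity is an integer.
- The constraint columns of $\mathcal F$ are linearly independent, since $(w,\sigma)$ is a vertex and these variables lie strictly between their bounds. So $\mathcal F$ touches at least $|\mathcal F|$ tokens.

Each variable in $\mathcal F$ touches at most one token that is not low. Hence $|\mathcal F|\le H+|\mathcal F|/2$, that is,

$$|\mathcal F|\le2H. \tag{8}$$

Let $W$ be the set of ordinary tokens touched by $\mathcal F$, so that $|\mathcal F|\le|W|+K$. For $\tau\in W$, let $\deg\tau\ge2$ count the variables of $\mathcal F$ touching it. For $e\in\mathcal F$, let $\operatorname{ord}e\le2$ count the ordinary tokens it touches. Double counting gives

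$$\sum_{\tau\in W}(\deg\tau-2)+\sum_{e\in\mathcal F}(2-\operatorname{ord}e)=2|\mathcal F|-2|W|\le2K.$$

Call $e\in\mathcal F$ *irregular* if $\operatorname{ord}e<2$ or if $e$ touches a token of $W$ with degree at least $3$. Such a token satisfies $\deg\tau\le3(\deg\tau-2)$. So at most $6K$ variables are irregular. All slacks in $\mathcal F$ are irregular.

View each remaining cell of $\mathcal F$ as an edge between its two ordinary tokens. These edges form a multigraph $G$ of maximum degree at most $2$, which is a disjoint union of paths and cycles. Give the edge $e$ the weight $\phi(e)=w(e)-\lfloor w(e)\rfloor$. The total weight $\phi(G)$ satisfies

$$\sum_S\lfloor w(S)\rfloor+\phi(G)\ge L-6K. \tag{9}$$

Each vertex $\tau$ of $G$ is touched by exactly two variables of $\mathcal F$, and their fractional parts sum to $1$. Thus adjacent edges have weights summing to $1$, and

$$\sum_{S\ni\tau}\lfloor w(S)\rfloor\le b(\tau)-1.$$

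Define the *load* of a budget token as the total weight of the edges containing it. Suppose $\mathcal M$ is a matching in $G$ that uses each budget token no more often than its load. Then

$$w'=\lfloor w\rfloor+\mathbf 1_{\mathcal M} \tag{10}$$

respects every token capacity. It is also capped, because the edges are distinct cells that are not full. The changes to $G$ made below preserve these properties and never increase a load.

**Step 4: Removing odd cycles.** All weights on an odd cycle equal $1/2$. Each odd cycle contains a twin, because every other edge joins a left token to a right token. Fix one twin in each odd cycle.

Take two odd cycles, with chosen twins $\{\tau,\tau'\}$ and $\{\rho,\rho'\}$. The two tokens of a twin lie in different columns. So, after exchanging $\rho$ and $\rho'$ if necessary, both $\{\tau,\rho\}$ and $\{\tau',\rho'\}$ are cells. Neither is an edge of $G$, since each joins two different components.

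If neither is full, replace the two twins by these two cells, each with weight $1/2$. This merges the two odd cycles into an even cycle. It changes neither the total weight nor any load.

Repeat while possible, and suppose $q$ odd cycles remain. Every two of them are joined by a full two-token cell, so $\binom q2\le P$. Delete one edge from each of these cycles. The weight lost is

$$q/2\le\tfrac12\big(1+\sqrt{2P}\big). \tag{11}$$

**Step 5: Choosing the matching.** If $K\ge1$, put $\ell=\lceil\sqrt{8H/K}\,\rceil$ and delete edges so that every component has fewer than $\ell$ edges. A component with $p\ge\ell$ edges needs at most $\lceil p/\ell\rceil\le2p/\ell$ deletions. By (8), the weight lost is at most $4H/\ell$. If $K=0$, delete nothing.

Every component is now a path or an even cycle. The edges of component $i$ split into two alternating matchings, one possibly empty, with weights $\alpha_i$ and $1-\alpha_i$.

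Let the $\alpha_i$ vary in $[0,1]$, and maximize the total weight subject to the $K$ linear constraints that no load increases. An optimal vertex has at most $K$ non-integer coordinates. Discard the corresponding components. In the others, the edges of weight $1$ form a matching $\mathcal M$ as required for (10).

If $K=0$, this step loses nothing. Otherwise each discarded component has weight at most $\lceil(\ell-1)/2\rceil\le\ell/2$. By (7), the loss in this step is at most

$$\frac{4H}\ell+\frac{K\ell}2\le2\sqrt{2KH}+\frac K2\le4\sqrt P+\frac K2. \tag{12}$$

**Step 6: Collecting the losses.** Combining (9), (11) and (12), and then using (7) and (6),

$$L-|w'|\le(4+7\sqrt2)\sqrt P+\tfrac12\le14\sqrt{L/m-s}.$$

The last inequality holds because $4+7\sqrt2<13.9$ and $L/m-s\ge49$. The function $L\mapsto L-14\sqrt{L/m-s}$ is nondecreasing when $L/m-s\ge49$. Hence $|w'|\ge N-14\sqrt R$.

It remains to restore the constraints at the values $o_j$. If $|w'|>N$, remove units until $|w'|=N$. Now suppose $w'_j(o_j)>b_j(o_j)$ for some $j$. Since $|w'|\le N$, some value $u$ satisfies

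$$w'_j(u)<b_j(u)\le b_j(o_j)<w'_j(o_j).$$

By Lemma 6 we can transfer one unit from $o_j$ to $u$. This reduces the excess at $o_j$ and violates no other constraint. Repeating gives the required table $y'$. ∎

## C. Small risks (Proposition 3)

*Proof.* Call a value *heavy* if its count exceeds $m$, and *light* otherwise. A user holding a light value is always exposed.

Suppose first that two columns each have at least two heavy values. In each of them choose a heavy value of count at most $n/2$. The two columns can be arranged so that exactly $m$ users hold both chosen values. These users are exposed, so $E^\star\ge m$.

Theorem 2 gives $\Phi\le E^\star+29\sqrt{m\Phi}$. Dividing by $\sqrt\Phi$ and using $m\le E^\star\le\Phi$,

$$\sqrt\Phi\le\sqrt{E^\star}+29\sqrt m\le30\sqrt{E^\star}.$$

Therefore $\Phi-E^\star\le870\sqrt{mE^\star}$.

Now suppose each of the columns $2,\dots,d$ has at most one heavy value. Let $\mu$ be the total count of light values over these columns. If $\mu\ge n$, deal the light entries to the users cyclically, one column after another. Everyone receives one, so $E^\star=n=\Phi$.

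If $\mu<n$, each of these columns has exactly one heavy value. Call a cell *plain* if it contains all these heavy values. A packing has mass at most $\mu$ outside the plain cells.

Let column $1$ have $h$ heavy values, and light values of total count $\lambda$. Take an optimal packing $y$, and let $I$ be the set of heavy values of column $1$ that it saturates. Each value of column $1$ lies in exactly one plain cell, so

$$|y|\le\mu+\lambda+mh,\qquad r(y)\ge h-|I|,\qquad\sum_{u\in I}(a_1(u)-m)\le\mu.$$

In particular, $\Phi\le\min(n,\ \mu+\lambda+m|I|)$.

Build a database by choosing $\mu$ users to receive one light entry each in columns $2,\dots,d$. First choose $a_1(u)-m$ users for each $u\in I$. Then choose as many as possible whose first value is heavy and outside $I$. Choose any remaining users arbitrarily.

The chosen users are exposed, as are all users whose first value is light or in $I$. Their number is at least $\min(n,\ \mu+\lambda+m|I|)$. Hence $E^\star=\Phi$. ∎

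## D. Necessity of the square root (Theorem 4)

We use the following hardness result for three-dimensional matching.

**Theorem 10 (Petrank, 1994).** *There are constants $B$ and $\gamma>0$ for which the following problem is NP-hard. The input consists of three disjoint sets of size $q$ and a family of triples, each containing one element from each set. Every element lies in at most $B$ triples. One must distinguish the case where there are $q$ disjoint triples (YES) from the case where every disjoint subfamily has at most $(1-\gamma)q$ triples (NO).*

*Proof of Theorem 4.* Let the instance have $g\le Bq$ triples. We may assume that every element lies in a triple and that $g>q$, since other instances are easy to decide.

**Encoding by integers.** Number the elements $1,\dots,3q$, and put $D=3(3q)^3+1$. For elements $i$ and triples $e$, define

$$\alpha_i=3D^3+i^3D^2+i^2D+i,\qquad\beta_e=\sum_{i\in e}\alpha_i,\qquad\alpha_0=\sum_e\beta_e-\sum_{i\ge1}\alpha_i.$$

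Then $3D^3<\alpha_i<4D^3$ for $i\ge1$, and $\alpha_0>0$.

A *block* is a nonempty set $I\subseteq\{0,\dots,3q\}$ together with a set $F$ of triples such that $\sum_{i\in I}\alpha_i=\sum_{e\in F}\beta_e$. Let $\kappa$ be the largest number of blocks in a partition of all indices and all triples.

A block avoiding $0$ has $|I|\ge3$, because every $\beta_e$ exceeds $9D^3$. If $|I|=3$, its sum is below $12D^3$, so $F$ is a single triple $e$. Comparing digits in base $D$ then shows that $I$ and $e$ have the same first three power sums. By Newton's identities, $I=e$.

In the YES case, the matching gives $q$ blocks, and the remaining triples form a block with the index $0$. So $\kappa\ge q+1$.

In the NO case, a partition has $\nu\le(1-\gamma)q$ blocks that avoid $0$ and have three indices. Hence

$$\kappa\le1+\nu+\frac{3q-3\nu}4\le q+1-\frac{\gamma q}4.$$

**The histograms.** Put $h=3q+1$ and $U=mgh+1$. The values of the first column are the $h$ indices, and those of the second are the $g$ triples. Their counts are

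$$a_1(i)=U\alpha_i+mg,\qquad a_2(e)=U\beta_e+mh.$$

Both histograms have the same total $n=O(mq^{12})$. We claim that

$$E^\star=m(gh-g-h+\kappa). \tag{13}$$

Apply the northwest corner rule inside each block of an optimal partition. This gives an integer table $z$ with marginals $\alpha,\beta$ and at most $g+h-\kappa$ nonzero cells. The database $x(i,e)=m+Uz(i,e)$ exposes $m$ users in every other cell. This proves the lower bound in (13).

Conversely, let $x$ be any database. Form the bipartite graph on indices and triples whose edges are the cells with $x(i,e)>m$. For a connected component with vertex sets $I$ and $F$,

$$U\Big(\sum_{i\in I}\alpha_i-\sum_{e\in F}\beta_e\Big)=\sum_{i\in I,\ e\notin F}(x(i,e)-m)-\sum_{i\notin I,\ e\in F}(x(i,e)-m).$$

None of the cells on the right is an edge, so the right side has absolute value at most $mgh<U$. Both sides therefore vanish. As all $\alpha_i$ and $\beta_e$ are positive, the component is a block.

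The graph thus has at most $\kappa$ components and at least $g+h-\kappa$ edges. Edges expose nobody, and every other cell exposes at most $m$ users. This proves (13).

**The gap.** By (13), the YES and NO cases are separated by a known interval of length $m\gamma q/4$. Also,

$$\sqrt{mE^\star}\le m\sqrt{gh}\le2mq\sqrt B.$$

For any $c_0<\gamma/(16\sqrt B)$, an error of $c_0\sqrt{mE^\star}$ is less than half the gap. An estimate with that accuracy distinguishes the two cases. ∎

## E. Composition by prices (Proposition 5)

*Proof.* Write $f(v)=\sum_jf_j(v_j)$. For any packing $y$,

$$\operatorname{val}(y)\le|y|=\sum_vy(v)f(v)+\sum_vy(v)(1-f(v)).$$

The first sum is at most $\sum_j\sum_ua_j(u)f_j(u)$, because $y_j\le a_j$. The second is at most $m\sum_v(1-f(v))_+$. Lemma 7 now gives (3).

For the comparison with (2), take $f_j(u)=\mathbf 1\{a_j(u)<t_jn\}$. At most $\prod_j(1/t_j)$ cells have price $0$, and all others have price at least $1$. Since $m/n<c\prod_jt_j$,

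$$\Phi/n\le\sum_jQ_j(t_j)+c.$$

For the comparison with (1), the case $d=1$ follows from Proposition 3. For $d\ge2$, keep these prices in column $j^\star$ and set all other prices to $0$. Since $m/n<\prod_jt_j$,

$$\Phi/n\le Q_{j^\star}(t_{j^\star})+\prod_{j\ne j^\star}t_j|V_j|.$$

If every factor $t_j|V_j|$ is at most $1$, their product is at most their sum. Otherwise the right side of (1) exceeds $1$, while $\Phi/n\le1$. ∎
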